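# A Common Hard Instance for Static Subnet Designs in High-Accuracy Non-Convex Fog Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of semi-decentralized gradient tracking (SD-GT), due to Chen, Wang and Brinton, does not depend on which clients share a subnet. We ask how far it can be improved when the algorithm is arbitrary and the network is designed after the data are seen. We consider $L$-smooth non-convex losses in unrestricted dimension, with initial gap $\Delta$ and target $\mathbb E\|\nabla f\|^2\le\epsilon$. Given $F$ balanced cuts of the $n$ clients, we construct one problem that forces information to cross each cut $\Omega(L\Delta/\epsilon)$ times in sequence, provided $L\Delta/\epsilon\ge CF^{10}$. The implied constant is independent of $F$. Hence, once $L\Delta/\epsilon\ge C2^{10n}$, one problem is hard for an entire finite list of static designs, which may include every grouping with no subnet larger than $3n/4$. For equally sized and equally sampled subnets with uniform neighborhood growth, we give a matching algorithm. This determines the optimal dependence on sampling rate, device-to-device steps, topology and noise. In this regime, data-aware design saves only a constant factor in the worst case.

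## I. Introduction

Federated learning (FL) seeks a model for the objective
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
where only client $i$ has access to $f_i$. We want a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$. Throughout, $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and
$$N=L\Delta/\epsilon .$$

### A. Semi-Decentralized FL

In semi-decentralized FL (SD-FL), clients form subnets connected by device-to-device (D2D) links. After every $K$ D2D steps, a server contacts a random fraction $p$ of each subnet. For SD-GT, Corollary 1 of [1] gives the round bound
$$O\Big(N\Big[\frac1{p^2q}+\frac{\sigma}{p^2q\sqrt{K\epsilon}}+\frac{\sigma^2}{nK\epsilon}\Big]\Big),\tag{1}$$
where $q$ is the subnet mixing rate. (The parameter called $p$ in [1] is within a factor of two of ours.) That paper then tunes $p$ and $K$ without heterogeneity parameters. Its experiments also find that the policy used to form subnets affects accuracy.

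### B. The Data-Aware Design Problem

One could improve (1) either by changing the algorithm or by fitting the network to the data. Standard lower bounds say nothing about the second option. They fix a network, choose a cut, and give alternate links of a hard chain to its two sides. A designer who sees these losses can put both kinds of client in every subnet, which removes the obstacle. This leads to our question:

***Can a designer who knows the data beat the worst-case round complexity by choosing the network to suit them?***

A negative answer needs one problem that is hard across exponentially many cuts. Adding together one chain per cut fails. Each chain needs a gradient of size $\sqrt\epsilon$ to matter, so $F$ chains can only have length $O(N/F)$.

### C. Outline and Summary of Contributions

- We combine $F$ chains at the cost of one. If $N\ge CF^{10}$, a single high-dimensional problem requires $\Omega(N)$ sequential crossings of each of $F$ prescribed balanced cuts (Sec. III-B, Theorem 1).
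- Under the same condition, we obtain round lower bounds that hold simultaneously over a finite list of static designs with no subnet larger than $3n/4$. Taking $F=2^n$ covers all such groupings (Theorem 2).
- For connected subnets of equal size and sampling rate, we give a nested tracking algorithm. It matches the lower bound up to constants whenever balls of equal radius have comparable sizes (Sec. III-C, Theorem 3, Corollary 1).
- For ring subnets and $N\ge C2^{10n}$, the optimal number of rounds is
$$\Theta\Big(N\Big[1+\frac1{(np^2K)^{1/3}}+\Big(\frac{\sigma^2}{np^2K^3\epsilon}\Big)^{1/5}+\frac{\sigma^2}{nK\epsilon}\Big]\Big),\tag{2}$$
whether clients are placed adversarially or in the best way for the data (Corollary 2, Sec. V).

## II. Related Works

### A. Semi-Decentralized and Hierarchical FL

Convergence guarantees for particular SD-FL methods appear in [1]–[4]. The effect of grouping on hierarchical SGD is studied in [5] under bounded gradient divergence. Our lower bounds apply to all first-order algorithms. As in [1], we assume no bound on heterogeneity.

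### B. Lower Bounds for Distributed Optimization

Splitting a chain between machines goes back to Arjevani and Shamir [6]. Lower bounds for non-convex problems on networks include [7]–[10]. In all of these, the assignment of losses is chosen against the network.

Arjevani and Shamir note that their bounds do not apply to randomly partitioned data. Random partitions do help for convex problems in suitable regimes [11], [12], and the lower bound of [11] accordingly decreases with the amount of data per machine. We know of no earlier bound that loses only a constant factor when the partition is chosen after the losses. The best-partition model of communication complexity [13] is related in spirit, but there the hard input may still depend on the partition.

### C. Techniques from Earlier Work

We use non-convex zero-chains and random rotations [14], Bernoulli masking of new coordinates [15], and the description of a distributed algorithm by an order on its queries [16]. Our algorithm adapts recursive and nested variance reduction [17], [18]. The main new ingredient is the mechanism that couples the chains in Sec. III-B.

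## III. Proposed Constructions

We first describe the network (Sec. III-A), then the hard problem (Sec. III-B) and the algorithm (Sec. III-C).

### A. Network Model and Timescales

A *design* consists of a grouping of the clients into subnets, a connected graph on each subnet, a sample size for each subnet, and an integer $K\ge1$. It stays fixed during training.

A round starts with $K$ D2D steps. In each step, every client makes one stochastic gradient query and then exchanges messages with its neighbors. The server next draws a fresh uniform sample from each subnet, receives messages from those clients, and replies to them. This is the order of operations in [1]. After $T$ rounds, the server outputs $\hat x$.

Algorithms may be randomized, may know the design and all parameters, and may send messages of any size. They are defined in every dimension and access the losses only through queries. A *run* is a triple (design, $T$, algorithm). It *succeeds* on a problem if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.

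A data-aware designer sees the problem and then picks a run from a finite list. The list may be arbitrarily long. Finiteness prevents the choice itself from encoding a solution.

**Regular designs.** A design is *regular* if it has at least two subnets, each with $m$ clients and sample size $h\ge1$. Put $p=h/m$. Let $V^-(r)$ and $V^+(r)$ be the smallest and largest sizes of a D2D ball of radius $r$. For $V\in\{V^-,V^+\}$, let $\tau(V)$ be the least integer $j\ge1$ with
$$np^2j^2V(Kj)\ge1\quad\text{and}\quad nKj\min\{1,pjV(Kj)\}^2\ge\sigma^2/\epsilon.\tag{3}$$
Informally, the first condition lets a model leave the server and a gradient return within $j$ rounds. The second makes enough gradients return to average out the noise.

**Crossing numbers.** Write $a\prec b$ if the protocol allows the answer to query $a$ to reach the maker of $b$ before $b$ is made. Here $b$ is a query or the output. This order depends only on the design and the server's samples.

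A *balanced cut* is a pair $\pi=(A,B)$ of disjoint sets of at least $n/4$ clients each. Mark each query independently with probability $\omega$. The *crossing number* $J_\pi$ is the largest $J$ for which there are marked queries $a_1\prec\dots\prec a_J\prec\hat x$ made alternately in $A$ and $B$, starting in $A$.

### B. The Hard Problem

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put
$$\Phi(t)=\frac1{1+e^{-t}},\qquad \Upsilon(t)=\int_t^\infty\Psi(-s/2)\,ds .$$
Then $\Phi'\ge\frac1{10}$ on $[-2,2]$. Also, $\Upsilon$ vanishes on $[-1,\infty)$ and has slope $-1$ on $(-\infty,-2]$.

**Coordinates.** Take $F$ balanced cuts, an integer $D\ge2F$, and $\ell=4F^9$. Each cut $\pi$ has *segments* $u=1,\dots,D$, and each segment has a *token* coordinate $z_{\pi,u}$. For each *phase* $k=1,\dots,D$, let
$$I_k=\{(\pi,u):\max(0,k-F)<u\le k\}.$$
Every $(\pi,u)\in I_k$ has a *copy* $\gamma=(\pi,u,k)$ with coordinates $v_{\gamma,1},\dots,v_{\gamma,\ell}$. Thus a segment has at most $F$ copies. Write $y=(v,z)\in\mathbb R^{d_0}$ and set
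$$\zeta_{\pi,u}=\frac{z_{\pi,u}}{F^7},\qquad\theta_{\pi,u}=\Psi(\zeta_{\pi,u}/2),\qquad\bar v_\gamma=\frac1\ell\sum_{r=1}^{\ell}\Psi(v_{\gamma,r}),\qquad\delta_k=\frac1F\sum_{(\pi,u)\in I_k}(1-\theta_{\pi,u}).$$
By convention $\theta_{\pi,0}=1$ and $v_{\gamma,0}=1$. The value $\theta_{\pi,u}$ records whether a segment is finished, and $\delta_k$ is the backlog of phase $k$.

**Losses.** For $\pi=(A,B)$, let $w^i_{\pi,r}=\frac n{|A|}\mathbf 1\{i\in A\}$ for odd $r$, and $w^i_{\pi,r}=\frac n{|B|}\mathbf 1\{i\in B\}$ for even $r$. These weights lie in $[0,4]$ and average to $1$ over $i$. Define
$$\begin{aligned}
P^i_\gamma&=\sum_{r=1}^\ell w^i_{\pi,r}\,\Psi(v_{\gamma,r-1})\,\Phi(v_{\gamma,r}),\\
R^i_k&=e^{-\delta_k}\Big(F\ell+\sum_{(\pi,u)\in I_k}\theta_{\pi,u-1}(1-\theta_{\pi,u})P^i_{\pi,u,k}\Big),\\
Y_{\pi,u}&=\Phi(\zeta_{\pi,u})\Big(\Psi(\zeta_{\pi,u})+\frac1F\sum_{k:\,(\pi,u)\in I_k}\Psi(\bar v_{\pi,u,k})\Big)-\Upsilon(\zeta_{\pi,u}),\\
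H_i&=\sum_{\gamma,r}\Upsilon(v_{\gamma,r})-\sum_kR^i_k-\ell\sum_{\pi,u}Y_{\pi,u}.
\end{aligned}$$
Let $H=\frac1n\sum_iH_i$. The losses $f_i$ will be rotated and rescaled versions of the $H_i$.

### C. A Nested Tracking Algorithm

Consider a regular design and put $\tau=\tau(V^-)$.

**Probes.** A *probe of order* $\kappa\in\mathbb N$ estimates $\nabla f(x)-\nabla f(x')$. Let $j=\kappa\tau$. In each subnet, choose a maximal set of centers at pairwise distance greater than $2Kj$. Breadth-first search from the centers splits the subnet into *cells*. Each cell is spanned by a tree of depth at most $2Kj$ and contains the ball of radius $Kj$ about its center. The probe takes $12j$ rounds:

1. For $j$ rounds, the server sends $(x,x')$ to every sampled client.
2. For $4j$ rounds, each cell that received the pair spreads it along its tree.
3. For $2j$ rounds, each client of such a cell averages $Kj$ stochastic gradients at each point and takes the difference.
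4. For $4j$ rounds, the cell $C$ computes the mean $\hat d_C$ of these differences and distributes it to its members.
5. For $j$ rounds, sampled clients report $\hat d_C$.

Let $s_C$ be the probability that $j$ rounds of sampling meet $C$. Let $M_C$ indicate that $C$ is met in both steps 1 and 5. The probe returns
$$\sum_C\frac{|C|}{n}\frac{M_C}{s_C^2}\,\hat d_C.$$

**Algorithm 1.** Set $x_0=0$. Each client first averages $4K\tau$ gradients at $x_0$. The subnets aggregate these along spanning trees, and the server forms their mean $g_{\rm init}$. This takes at most $4\tau+\lceil2m/K\rceil$ rounds.

Restart the round count and divide time into epochs $e=0,1,\dots$ of $24\cdot1200\,\tau$ rounds each. *Level* $\nu\ge0$ uses the rounds $t\equiv2^\nu\pmod{2^{\nu+1}}$. Put $b_\nu=16^\nu$ and $\kappa_\nu=1200\cdot8^\nu$. In $b_\nu$ epochs, level $\nu$ receives exactly $12\kappa_\nu\tau$ rounds.

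For each $a\ge1$, level $\nu$ runs a probe of order $\kappa_\nu$ on $(x_{ab_\nu},x_{(a-1)b_\nu})$ during epochs $ab_\nu,\dots,(a+1)b_\nu-1$. We call it the probe of the *block* $[(a-1)b_\nu,ab_\nu]$. At the end of epoch $e$, the finished level-$\nu$ blocks tile $[0,e_\nu]$, where
$$e_\nu=b_\nu\big(\lfloor(e+1)/b_\nu\rfloor-1\big)_+ .$$
Note that $e=e_0\ge e_1\ge\cdots$ and $e_\nu>e-2b_\nu$. The server forms $g_e$ by adding to $g_{\rm init}$, for every $\nu$, the probes of the level-$\nu$ blocks that tile $[e_{\nu+1},e_\nu]$. It then sets
$$x_{e+1}=x_e-g_e/(2L).$$
After $E=\lceil8N\rceil$ epochs it outputs a uniformly random $x_e$ with $e<E$. Each message holds at most two vectors and an index.

## IV. Analysis

We state the assumptions (Sec. IV-A), the results (Sec. IV-B) and the key lemmas (Sec. IV-C). Full proofs are in the appendices.

### A. Assumptions

A problem is *admissible* if it satisfies the following, in some dimension $d$.

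**Assumption 1 (Smoothness and gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** Each query by client $i$ at $x$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.

No smoothness is required of the individual estimates. The case $\sigma=0$ gives exact gradients.

### B. Main Results

**Theorem 1 (One problem for all cuts).** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $F$ balanced cuts, suppose $N\ge C_0F^{10}$, and put $\omega=(1+\sigma^2/(C_0\epsilon))^{-1}$. For every finite list of runs there is one admissible problem on which every successful run in the list satisfies*
$$\Pr[J_\pi\ge c_0N]>\tfrac12\qquad\text{for each of the $F$ cuts }\pi.$$

The crossing numbers do not depend on the problem or the algorithm. Bounding them is therefore a question about the network alone.

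**Theorem 2 (Simultaneous lower bounds).** *Consider a finite list of runs in which no subnet has more than $3n/4$ clients. Let $F$ be the smaller of $2^n$ and the number of groupings in the list, and suppose $N\ge C_0F^{10}$. There is one admissible problem on which, for an absolute constant $c>0$,*

1. *every successful run in the list has $T\ge cN$;*
2. *every successful run in the list with a regular design has $T\ge c\,\tau(V^+)N$.*

Part 1 also covers adaptive control of the sampling rates and of $K\le K_{\max}$, as in Algorithm 2 of [1]. Such control can be simulated on the same grouping with complete graphs, full sampling and $K=K_{\max}$.

**Theorem 3 (Upper bound).** *Let $N\ge1$. On every regular design, Algorithm 1 succeeds on every admissible problem within $O(\tau(V^-)N+m/K)$ rounds.*

**Corollary 1 (Data-aware design).** *Let $N\ge C_02^{10n}$, and fix $K_{\max}$ and $\Gamma\ge1$. Consider all regular designs on $n$ clients with $K\le K_{\max}$ and $V^+\le\Gamma V^-$. On each of them, $O(\tau(V^-)N)$ rounds suffice for all admissible problems. For any choice of an algorithm for each design and horizon, there is one admissible problem on which each of these designs needs $\Omega(\tau(V^-)N/\Gamma)$ rounds.*

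**Corollary 2 (Rings and tori).** *For regular designs whose subnets are $g$-dimensional tori with equal sides, with $g$ fixed, $V^+=V^-$ and*
$$\tau=\Theta\Big(1+(np^2K^g)^{-\frac1{g+2}}+\Big(\frac{\sigma^2}{np^2K^{2g+1}\epsilon}\Big)^{\frac1{2g+3}}+\frac{\sigma^2}{nK\epsilon}\Big).$$
*For $N\ge n$, the upper bound in (2) holds for every regular design, whatever its mixing rate.*

### C. Proof Sketch and Key Intermediate Results

A phase exerts force while its backlog is $O(1)$. A cut that lags $b$ segments behind has $b$ copies of its current segment pulling at once. About $F$ copies therefore pull, whether $F$ cuts lag by one segment or one cut lags by $F$. Finishing any copy retires all copies of that segment, so each phase costs only $O(F\ell)$ of the gap. The factor $F$ then cancels between the squared gradient and the gap.

**Lemma 1 (Regularity).** *Each $H_i$ has a bounded gradient and is $L_0$-smooth for an absolute constant $L_0$. Moreover, $H(0)-\inf H\le3F\ell D$.*

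**Lemma 2 (Lagging cut).** *Let $\lambda=F^{-7}/400$. If $z_{\pi,u}\le2F^7$ for some $\pi$ and some $u\le D-F$, then $\|\nabla H(y)+\lambda y\|\ge\sqrt F/200$.*

To track information, give $v_{\pi,u,k,r}$ the *rank* $(u-1)\ell/2+\min(r,\ell/2)$, and give $z_{\pi,u}$ the rank $u\ell/2$. Let $\mathrm{pr}_\pi(y)$ be the largest rank of a coordinate of $\pi$ with absolute value at least $\frac12$, or $0$ if there is none. For $\mathbf j=(j_\pi)$, let $\Pi_{\mathbf j}$ keep the coordinates of each $\pi$ with rank at most $j_\pi$ and set the others to zero.

**Lemma 3 (Oracle).** *For $\xi\sim\mathrm{Bernoulli}(\omega)$, there are unbiased estimates $G_i(y,\xi)$ of $\nabla H_i(y)$, with variance $O(F)(1/\omega-1)$, that have the following property. Suppose $\mathrm{pr}_\pi(y)\le j_\pi$ for all $\pi=(A,B)$. Put $j^+_\pi=j_\pi+1$ if $\xi=1$ and either $j_\pi$ is even and $i\in A$, or $j_\pi$ is odd and $i\in B$. Otherwise put $j_\pi^+=j_\pi$. Then*
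$$G_i(y,\xi)=\Pi_{\mathbf j^+}G_i(\Pi_{\mathbf j^+}y,\xi).$$

For the upper bound, the sampling variance of a probe falls as the cube of its duration. This makes the errors of all levels summable.

**Lemma 4 (Probe).** *A probe of order $\kappa$ is unbiased and has variance at most $30L^2\|x-x'\|^2/\kappa^3+8\epsilon/\kappa$.*

## V. Rate Comparisons with Related Works

The table lists server rounds divided by $N$, up to constants, for regular designs and $N\ge C_02^{10n}$. The common term $\sigma^2/(nK\epsilon)$ is omitted.

| Result | Subnets | Noiseless term | Intermediate noise term |
|---|---|---|---|
| SD-GT bound [1] | mixing rate $q$ | $1/(p^2q)$ | $\sigma/(p^2q\sqrt{K\epsilon})$ |
| Optimal, best or worst placement | rings | $1+(np^2K)^{-1/3}$ | $(\sigma^2/(np^2K^3\epsilon))^{1/5}$ |
| Optimal, best or worst placement | 2D tori | $1+(np^2K^2)^{-1/4}$ | $(\sigma^2/(np^2K^5\epsilon))^{1/7}$ |

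The bound of [1] concerns the server model averaged over the sampling randomness. Ours concern the point that the server actually outputs.

For example, take two rings of $m$ clients with $h=K=1$ and $\sigma=0$. Standard weights give $q=\Theta(m^{-2})$, so (1) is $O(m^4N)$. Changing the algorithm reduces this to $\Theta(m^{1/3}N)$. At high accuracy, also choosing the best placement for the data gains at most a further constant factor in the worst case.

## VI. Conclusion

We constructed one non-convex problem that is hard across all balanced cuts at high accuracy. For regular designs with comparable ball sizes, it determines the optimal round complexity even when the design is chosen with knowledge of the data.

The construction needs large dimension. When all groupings are allowed, it also needs $L\Delta/\epsilon$ exponential in $n$, and we do not claim that this threshold is sharp. Convex losses, clients that migrate between subnets, and matching bounds for irregular designs are not covered.

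## Appendix A: Proofs of the Lemmas

### Proof of Lemma 1

The functions $\Psi,\Phi,\Upsilon$ have bounded first and second derivatives, and $0\le\Psi,\Phi\le1$. Hence $\nabla H_i$ is bounded. We bound the three blocks of the Hessian.

*The $vv$ block* is block diagonal over copies. The Hessian of $P^i_\gamma$ is tridiagonal with bounded entries, and its coefficient lies in $[0,1]$. The $\Upsilon$ terms contribute a bounded diagonal. Since $\|\nabla\bar v_\gamma\|^2$ and $\|\nabla^2\bar v_\gamma\|$ are $O(1/\ell)$, the Hessian of $\ell\Psi(\bar v_\gamma)$ is $O(1)$.

For the other blocks, note that each $R^i_k$ involves at most $2F^2$ tokens and $F^2\ell$ coordinates of $v$. Each token occurs in at most $2F$ of the $R_k^i$.

*The $vz$ block* has entries $O(F^{-7})$. It has at most $2F^2$ nonzero entries per $v$-coordinate and $2F^3\ell$ per token. By Schur's test, its norm is $O(F^{-7}\sqrt{F^5\ell})=O(1)$.

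*The $zz$ block* receives entries $O(F^2\ell/F^{14})$ from each $R^i_k$, and diagonal entries $O(\ell/F^{14})$ from the $Y$ terms. Its absolute row sums are $O(F^5\ell/F^{14})=O(1)$.

Let $P_\gamma$ and $R_k$ be the averages of $P^i_\gamma$ and $R^i_k$ over $i$. Then $0\le P_\gamma\le\ell$, so $0\le R_k\le F\ell e^{-\delta_k}(1+\delta_k)\le F\ell$. Also $Y_{\pi,u}\le2$. Thus $H\ge-3F\ell D$, while $H(0)\le0$. ∎

### Proof of Lemma 2

*Monotonicity.* For $(\pi,u)\in I_k$,
$$\partial R_k/\partial\theta_{\pi,u}\ge e^{-\delta_k}(\ell-P_{\pi,u,k})\ge0 .$$
Any other $\theta$ occurs in $R_k$ only with a nonnegative coefficient. Hence each $R_k$ is nondecreasing in every coordinate, and so is each $Y_{\pi,u}$. All terms of $H$ are therefore nonincreasing in every coordinate, and any one of them gives an upper bound on a partial derivative of $H$.

Every coordinate used below has value at most $2F^7$. The vector $\lambda y$ thus adds at most $1/200$ to its derivative.

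*Tokens.* Call a copy *complete* if all its coordinates are at least $1$. Suppose some token satisfies one of the following:

- $\zeta_{\pi,u}\le-2$;
- $\zeta_{\pi,u}\in[1,2]$;
- $\zeta_{\pi,u}\in[-2,1]$ and the segment has a complete copy.

Then $\partial Y_{\pi,u}/\partial\zeta_{\pi,u}\ge1/(10F)$. Hence $\partial H/\partial z_{\pi,u}\le-\ell/(10F^8)=-0.4F$, and the claim follows.

*Copies.* In the remaining case, every $\theta_{\pi,u}$ is $0$ or $1$, and a segment with $\theta_{\pi,u}=0$ has no complete copy. Let $u_\pi$ be the first such segment of $\pi$, or $\infty$ if there is none. By hypothesis, $\min_\pi u_\pi\le D-F$. Put
$$\Lambda_k=\sum_\pi(k-u_\pi+1)_+,$$
so that $F\delta_k\le\Lambda_k$. Let $k^*$ be the first $k$ with $\Lambda_k\ge F$. Then $k^*\le\min_\pi u_\pi+F-1\le D$. Since $\Lambda_k$ grows by at most $F$ per step, $\Lambda_{k^*}<2F$.

Consequently, all triples $\gamma=(\pi,u_\pi,k)$ with $u_\pi\le k\le k^*$ are copies, and there are $\Lambda_{k^*}\ge F$ of them. For each, the coefficient of $P_\gamma$ in $R_k$ is $e^{-\delta_k}\ge e^{-2}$.

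In such a copy, let $r$ be the first index with $v_{\gamma,r}<1$. If $v_{\gamma,r}\le-2$, the $\Upsilon$ term gives $\partial H/\partial v_{\gamma,r}\le-1$. Otherwise, since $\Psi(v_{\gamma,r-1})=1$, this derivative is at most $-e^{-2}/10<-1/100$. So at least $F$ coordinates of $\nabla H(y)+\lambda y$ are at most $-1/200$. ∎

### Proof of Lemma 3

Fix $y$ and write $\mathrm{pr}_\pi(y)=(u_\pi-1)\ell/2+r_\pi$ with $0\le r_\pi<\ell/2$. Call a coordinate of $\pi$ *hidden* if its rank exceeds $\mathrm{pr}_\pi(y)$. Let $\mathcal O$ be the open set on which all hidden coordinates lie in $(-\frac12,\frac12)$. It contains $y$.

On $\mathcal O$, every segment $u\ge u_\pi$ has $|\zeta_{\pi,u}|<\frac12$ and $\bar v_{\pi,u,k}<\frac12$. Thus $\theta_{\pi,u}=Y_{\pi,u}=0$. Copies of segments $u>u_\pi$ have coefficient zero. In segment $u_\pi$, the terms of $P^i_\gamma$ with $r>r_\pi+1$ vanish, and $\Upsilon$ vanishes at all hidden coordinates.

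So on $\mathcal O$, hidden coordinates enter $H_i$ only through the terms $r=r_\pi+1$ of the copies $(\pi,u_\pi,k)$. Let $Z_i$ be the sum of these terms, with their coefficients in $H_i$. Holding this set of terms fixed when differentiating, define
$$G_i(y,\xi)=\nabla H_i(y)+(\xi/\omega-1)\nabla Z_i(y).$$
This estimate is unbiased, with variance $(1/\omega-1)\|\nabla Z_i(y)\|^2$.

Let $n_k$ count the terms of $Z_i$ in phase $k$, that is, the cuts with $u_\pi\le k<u_\pi+F$. Then
$$F\delta_k\ge\sum_\pi\min\{F,(k-u_\pi+1)_+\}=n_1+\dots+n_k .$$
The terms involve disjoint coordinates of $v$, so
$$\|\nabla_vZ_i\|^2\le O(1)\sum_kn_ke^{-2(n_1+\dots+n_k)/F}\le O(1)\int_0^\infty e^{-2s/F}ds=O(F).$$
There are at most $F^2$ terms, each with at most $2F^2$ token derivatives of size $O(F^{-7})$. Hence $\|\nabla_zZ_i\|=O(1)$, which proves the variance bound.

Finally, $\ell/2$ is even, so $r_\pi$ has the parity of $\mathrm{pr}_\pi(y)$. The terms of $Z_i$ for $\pi$ therefore vanish unless $i\in A$ (even parity) or $i\in B$ (odd parity). Their hidden coordinate has rank $\mathrm{pr}_\pi(y)+1$. It follows that on $\mathcal O$, the function $H_i+(\xi/\omega-1)Z_i$ depends only on coordinates kept by $\Pi_{\mathbf j^+}$. The point $\Pi_{\mathbf j^+}y$ lies in $\mathcal O$ and has the same values $\mathrm{pr}_\pi$ as $y$. The identity follows. ∎

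### Proof of Lemma 4

Steps 1 and 5 use independent samples, so $\mathbb EM_C=s_C^2$ and the probe is unbiased.

One round misses a given set of $a$ clients of a subnet with probability
$$\phi(a)=\prod_{t=0}^{h-1}\Big(1-\frac a{m-t}\Big)_+\le e^{-pa}.$$
Thus $s_C\ge1-e^{-pj|C|}$. Also $\phi(a+a')\le\phi(a)\phi(a')$, so the events of meeting two distinct cells are nonpositively correlated. The same then holds for the $M_C$.

Write the covariance matrix of the variables $M_C/s_C^2$ as $Q-O$, with $Q$ its diagonal and $O\ge0$ entrywise. Positive semidefiniteness gives $|a|^\top O|a|\le a^\top Qa$ for every vector $a$. Hence $Q-O\preceq2Q$. The variance due to sampling is therefore at most
$$2L^2\|x-x'\|^2\sum_C\frac{|C|^2}{n^2}(s_C^{-2}-1).$$
For $t=pj|C|$, we have $s_C^{-2}-1\le\frac2{e^t-1}+\frac1{(e^t-1)^2}\le5/t^2$. Each summand is thus at most $5/(npj)^2$. A cell that is a whole subnet has $s_C=1$ and contributes nothing.

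In any other cell, the ball of radius $\kappa K\tau$ about the center is not the whole subnet. So a shortest path of that length leaves the center. Take the points on it at distances $0,3K\tau,6K\tau,\dots$, up to $(\kappa-1)K\tau$. Their balls of radius $K\tau$ are disjoint and lie in the cell, so $|C|\ge\kappa V^-(K\tau)/3$. By (3), the sampling variance is at most
$$2L^2\|x-x'\|^2\cdot\frac5{(np\kappa\tau)^2}\cdot\frac{3n}{\kappa V^-(K\tau)}\le\frac{30L^2\|x-x'\|^2}{\kappa^3}.$$

Every cell has $s_C\ge\frac12\min\{1,p\tau V^-(K\tau)\}$. By (3) again, gradient noise adds at most
$$\sum_C\frac{|C|^2}{n^2s_C^2}\cdot\frac{2\sigma^2}{|C|Kj}\le\frac{8\epsilon}\kappa.\qquad∎$$

## Appendix B: Proofs of Theorems and Corollaries

### Proof of Theorem 1

*Embedding.* Let $R=(\max_i\sup\|\nabla H_i\|+\sqrt F)/\lambda$ and $\chi(t)=\int_0^t(1-\Psi(s/2))\,ds$. Define $\rho(x)=R\chi(\|x\|/R)\,x/\|x\|$ on $\mathbb R^d$. This map is the identity for $\|x\|\le R$. It is $1$-Lipschitz, bounded by $2R$, and has an $O(1/R)$-Lipschitz Jacobian $\rho'$.

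Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns, and put
$$\hat H_i(x)=H_i(U^\top\rho(x))+\tfrac\lambda2\|x\|^2 .$$
Its oracle returns $\rho'(x)^\top UG_i(U^\top\rho(x),\xi)+\lambda x$, where $\xi$ is the mark of the query. By Lemma 1, each $\hat H_i$ is $L_1$-smooth for an absolute $L_1$, and the average $\hat H$ has gap at most $3F\ell D$.

If $\|x\|>R$, then $\|\nabla\hat H(x)\|\ge\sqrt F$. Otherwise $U^\top\nabla\hat H(x)=\nabla H(y)+\lambda y$ with $y=U^\top x$. Applying Lemma 2 to the token $(\pi,D-F)$ gives, for every $\pi$ and $x$,
$$\mathrm{pr}_\pi(U^\top\rho(x))<(D-F)\ell/2\quad\Longrightarrow\quad\|\nabla\hat H(x)\|\ge\sqrt F/200.\tag{4}$$

*Scaling.* Let $\alpha=200\sqrt{8\epsilon/F}$, $\beta=\alpha L_1/L$, and $f_i(x)=\alpha\beta\hat H_i(x/\beta)$. These losses are $L$-smooth, and the conclusion of (4) becomes $\|\nabla f\|^2\ge8\epsilon$.

The gap is $O(\epsilon\ell D/L)$. It is at most $\Delta$ for $D=\lfloor c_1N/\ell\rfloor$ with a small absolute constant $c_1$. The variance is $O(\epsilon)(1/\omega-1)$. For large enough $C_0$, this is at most $\sigma^2$, and $N\ge C_0F^{10}$ gives $D\ge2F$. Then $(D-F)\ell/2\ge c_0N$ with $c_0=c_1/8$. We work in the unscaled variables from here on.

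*Coupling.* Fix a run. Condition on the server's samples, the marks and the algorithm's random seed, all of which are independent of $U$.

For a query or output $a$, let $j_\pi(a)$ be the length of the longest alternating chain of marked queries that precede $a$, starting in $A$. In particular, $j_\pi(\hat x)=J_\pi$. For a query, define $\mathbf j^+(a)$ as in Lemma 3. Appending $a$ to a longest chain shows that $a\prec b$ implies $\mathbf j^+(a)\le\mathbf j(b)$.

Consider an ideal execution in which query $a$ is answered with $\Pi_{\mathbf j^+(a)}G_i(\Pi_{\mathbf j^+(a)}\,\cdot\,,\xi)$ in place of $G_i$. By induction along $\prec$, the point $x_a$ depends only on the columns of $U$ kept by $\Pi_{\mathbf j(a)}$.

Given those columns, any other column is uniform on the unit sphere of a space of dimension at least $d-d_0$. By Chebyshev's inequality, its inner product with $\rho(x_a)$ has absolute value at least $\frac12$ with probability at most $16R^2/(d-d_0)$.

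Call the execution *good* if this happens for no $a$ and no such column. In a good execution, $\mathrm{pr}_\pi(U^\top\rho(x_a))\le j_\pi(a)$ for all $a$ and $\pi$. By Lemma 3 and induction, the real execution then coincides with the ideal one.

*Choosing one problem.* The list is finite, and $d_0$ and $R$ do not depend on $d$. Take $d$ so large that the probabilities of a bad execution, summed over the list, total at most $\frac14$. By averaging, there is a fixed $U$ for which every run is good with probability at least $\frac34$.

Suppose a run has $\Pr[J_\pi<c_0N]\ge\frac12$ for some $\pi$. With probability at least $\frac14$, it is good and $J_\pi<c_0N$. Then (4) gives $\|\nabla f(\hat x)\|^2\ge8\epsilon$. So $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon$, and the run fails. ∎

### Proof of Theorem 2

Every grouping in the list has a union $A$ of subnets with $n/4\le|A|\le3n/4$. Indeed, either one subnet qualifies, or all are smaller than $n/4$ and we add them until the total reaches $n/4$. This gives at most $F$ cuts $\pi=(A,A^c)$. Apply Theorem 1 to them, and for each run consider the cut of its own grouping.

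*Part 1.* Consecutive queries of an alternating chain lie in different subnets, hence in different rounds. So $J_\pi\le T$, and success requires $T\ge c_0N$.

*Part 2.* By part 1, we may assume $\tau(V^+)\ge2$. Put $j=\tau(V^+)-1$ and $V=V^+(Kj)$.

Take a longest chain $a_1\prec\dots\prec a_J\prec\hat x$ and fix a route for each consecutive pair. Every such route visits the server. For $2\le b\le J$, let $t_b$ be the round of the last server visit before $a_b$, and $t_b'$ the round of the first visit after it. The intervals $(t_b,t'_b]$ are nonempty and disjoint. At most $T/j$ of them are longer than $j$. Call the others *short*. We bound their number in two ways.

First, each short interval gives its own pair consisting of a client sampled in some round and a client within distance $Kj$ sampled in one of the next $j$ rounds. The expected number of such pairs is at most $TnVjp^2$.

Second, each short interval gives its own marked query, in some round $t$, with the following property. The ball of radius $Kj$ about its client is met by the samples both in rounds $t-j,\dots,t-1$ and in rounds $t,\dots,t+j-1$. The expected number of such queries is at most $TnK\omega\min\{1,pjV\}^2$.

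One of the conditions (3) fails at $j$. If the first fails, the first count is less than $T/j$. If the second fails, the second count is less than $T\omega\sigma^2/(\epsilon j)\le C_0T/j$. Hence
$$\mathbb EJ_\pi\le1+(2+C_0)T/j .$$
We may take $C_0\ge4/c_0$ in Theorem 1. For a small absolute $c$, the inequality $T<c\,\tau(V^+)N$ then gives $\mathbb EJ_\pi\le c_0N/2$. By Markov's inequality and Theorem 1, the run fails. ∎

### Proof of Theorem 3

The exact gradient differences over the blocks used in $g_e$ telescope to $\nabla f(x_e)-\nabla f(x_0)$. So $g_e-\nabla f(x_e)$ is the sum of the errors of $g_{\rm init}$ and of those probes.

Order the probes by finishing time, with $g_{\rm init}$ first. The input of each probe is determined by earlier ones. Its samples and noise come from rounds that no other probe uses. The errors are therefore martingale differences, and their variances add. By (3), the variance of $g_{\rm init}$ is at most $\epsilon/4$.

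Since $e-e_{\nu+1}<32b_\nu$, each $g_e$ uses at most $32$ blocks of level $\nu$. For the same reason, a given step lies in a level-$\nu$ block used by $g_e$ for at most $32b_\nu$ values of $e$. The squared displacement over a block is at most $b_\nu$ times the sum of its squared steps. Lemma 4 now gives
$$\begin{aligned}
\sum_{e<E}\mathbb E\|g_e-\nabla f(x_e)\|^2
&\le E\epsilon\Big(\frac14+\sum_\nu\frac{256}{\kappa_\nu}\Big)+\sum_\nu\frac{960\,b_\nu^2}{\kappa_\nu^3}\,L^2\sum_{e<E}\mathbb E\|x_{e+1}-x_e\|^2\\
&\le\frac{E\epsilon}2+\frac14\sum_{e<E}\mathbb E\|g_e\|^2 .
\end{aligned}$$
Here we used $b_\nu^2/\kappa_\nu^3=2^{-\nu}/1200^3$. Smoothness gives
$$4L\big(f(x_{e+1})-f(x_e)\big)\le-\|\nabla f(x_e)\|^2-\tfrac12\|g_e\|^2+\|g_e-\nabla f(x_e)\|^2 .$$
Summing over $e<E$ yields
$$\frac1E\sum_{e<E}\mathbb E\|\nabla f(x_e)\|^2\le\frac{4L\Delta}E+\frac\epsilon2\le\epsilon .$$
The algorithm uses $O(\tau E+m/K)$ rounds. ∎

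### Proof of Corollary 1

If $j$ satisfies (3) for $V^+$, then $\lceil\Gamma\rceil j$ satisfies it for $V^-$. So $\tau(V^-)\le2\Gamma\tau(V^+)$. There are finitely many designs with $K\le K_{\max}$, and finitely many horizons below the claimed bound. Apply Theorem 2 to the list of all these runs. The upper bound is Theorem 3, since $m/K\le n\le N$. ∎

### Proof of Corollary 2

On a torus, $V^\pm(r)=\Theta(\min\{r^g,m\})$ for $r\ge1$. Since $pm=h\ge1$ and $np^2m\ge1$, the cap $m$ does not affect either condition in (3). Up to constants, these conditions become
$$np^2K^gj^{g+2}\ge1,\qquad np^2K^{2g+1}j^{2g+3}\ge\sigma^2/\epsilon,\qquad nKj\ge\sigma^2/\epsilon .$$
Solving for $j\ge1$ gives the formula. With Corollary 1, the case $g=1$ gives (2). Every connected subnet has $V^-(r)\ge\min\{r,m\}$, so Theorem 3 gives the last claim. ∎

## References

[1] E. Chen, S. Wang, and C. G. Brinton, "A hierarchical gradient tracking algorithm for mitigating subnet-drift in fog learning networks," arXiv:2409.17430.

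[2] F. P.-C. Lin, S. Hosseinalipour, S. S. Azam, C. G. Brinton, and N. Michelusi, "Semi-decentralized federated learning with cooperative D2D local model aggregations," *IEEE JSAC*, 2021.

[3] H. Wang and Y. Chi, "Communication-efficient federated optimization over semi-decentralized networks," arXiv:2311.18787.

[4] A. Rodio et al., "A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication," arXiv:2511.11560.

[5] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," *AAAI*, 2022.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[7] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[8] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," arXiv:2210.07863.

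[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," *NeurIPS*, 2024.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[11] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595.

[12] O. Shamir, "Without-replacement sampling for stochastic gradient methods: Convergence results and application to distributed optimization," arXiv:1603.00570.

[13] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

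[16] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[17] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[18] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *JMLR*, 2020.
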